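# Optimal Last-Iterate Learning in Monotone Games Without a Common Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

In smooth monotone games, uncoupled learners can drive their day-to-day play to a Nash equilibrium at the optimal rate $\mathcal O(1/T)$, provided that they move in lockstep. We show that this proviso can be removed. In our model each player wakes up on a private Poisson clock, observes only its own gradient, and knows neither the time nor the clock rates. We propose the **CL**ock-free **A**nchored **R**esidual **A**lgorithm (CLARA), which carries the memory-based correction and the inverse-frequency Lyapunov function of the federated method AREA over to games. Given an upper bound on one instance constant, CLARA attains an equilibrium residual of $\mathcal O(1/T)$ in root mean square over every window $[T,2T]$, and $\mathcal O(T^{-1+\varepsilon})$ in expectation at time $T$ itself. If each player also skips a private, randomly chosen fraction of its turns, the expected last-iterate rate becomes $\mathcal O(1/T)$, with no logarithmic factor. With decaying step sizes, the rate $\mathcal O(T^{-1+\delta})$ holds for any chosen $\delta\in(0,1/2)$ with no knowledge of the game or the clocks. To our knowledge, these are the first last-iterate rates for merely monotone games under asynchronous play.

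## 1 Introduction

Consider $n$ players, where player $i$ chooses an action $x_i$ from a convex set $X_i$ and incurs a loss $\ell_i(x)$ that is convex in $x_i$. Let $X=\prod_i X_i$ and $F=(\nabla_{x_1}\ell_1,\dots,\nabla_{x_n}\ell_n)$. The Nash equilibria are the solutions of

$$\text{find } x^\star\in X \quad\text{such that}\quad 0\in F(x^\star)+N_X(x^\star),\tag{1}$$

where $N_X$ is the normal cone. The game is *monotone* if $F$ is. This class includes convex-concave zero-sum games and zero-sum polymatrix games. We measure progress by the tangent residual

$$\operatorname{res}(x)\triangleq\min\{\|F(x)+\nu\|:\nu\in N_X(x)\}.$$

By convexity, the sum of the players' gains from unilateral deviations at $x$ is at most $\operatorname{diam}(X)\operatorname{res}(x)$.

Under simultaneous play, the problem is well understood. Optimistic gradient descent has last-iterate rate $\mathcal O(1/\sqrt T)$ [4, 8, 9], and Cai and Zheng [5] obtained the optimal $\mathcal O(1/T)$ by adding an anchor. These dynamics are uncoupled in their payoff information, but they rely on a shared schedule. Independent agents revise their decisions at different moments and at different frequencies. To our knowledge, the following question has remained open, even with $1/T$ replaced by any other polynomial rate:

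> *Can uncoupled learners attain the $\mathcal O(1/T)$ last-iterate rate in every smooth monotone game when they have no common clock?*

There are three obstacles. First, unequal frequencies rescale the blocks of $F$, which destroys monotonicity. Second, the synchronous proofs use a potential that decreases from each joint move to the next, and a unilateral move does not provide the inequality that they need. Third, the anchor weight depends on the iteration count, on which the players now disagree. Players who shared a clock could freeze their actions for long epochs and emulate simultaneous play, but our players cannot align such epochs.

We answer the question affirmatively. Our starting point is the AREA method of Iakovidou and Kim [12] for federated minimization. In AREA, each client remembers its last message and contributes only the difference from it. The analysis weights each stored variable by the inverse of its refresh frequency, so that the frequencies cancel although the update rule never uses them. In a game, we use the difference from a stored gradient to turn a stale direction into an *exact* block of an element of $F+N_X$ at the current joint action. Inverse-frequency weights then restore monotonicity in the analysis. To reach the accelerated rate, we measure the distance to a slowly moving reference curve instead of the distance to a solution.

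**Contributions.** We propose CLARA, an uncoupled rule that uses one gradient and one projection per turn. We prove the following.

- With constant step sizes, the root mean square residual over $[T,2T]$ is $\mathcal O(1/T)$, and play approaches the set of equilibria almost surely (Theorem 4).
- The same deterministic rule, with a small relaxation parameter, has expected last-iterate rate $\mathcal O(T^{-1+\varepsilon})$ (Theorem 5).
- If each player slows itself down by a private random factor, the expected last-iterate rate is $\mathcal O(1/T)$ (Theorem 6). The dependence on $T$ is optimal among span-based rules (Theorem 7).
- The constant step size requires an upper bound on a single instance constant. Decaying step sizes require no prior knowledge, at the cost of a factor $T^\delta$ (Theorems 4 and 6).

**Table 1.** Guarantees on the residual. The operator is monotone and Lipschitz unless noted.

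| Reference | Timing | Constraints | Guarantee |
|---|---|---|---|
| [4, 9] | simultaneous | yes | $T^{-1/2}$, last iterate |
| [5] | simultaneous | yes | $T^{-1}$, last iterate |
| [23] | common rounds, lost feedback | yes | no rate; needs variational stability |
| [11] | common rounds, multiplicative noise | no | $T^{-1/2}$, best iterate |
| [21] | random blocks, known probabilities | no | $T^{-1/2}$, best iterate; $T^{-1}$ if cocoercive |
| Theorem 6 | private clocks | yes | $T^{-1}$, last iterate |

**Notation:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\Pi_i$ for the projection onto $X_i$, and $u_i$ for the block of a vector $u$ that belongs to player $i$. The vector of ones is $1_n$.

## 2 Related Work

**Last-iterate convergence.** The use of the previous gradient as a prediction goes back to Popov [17], and anchoring goes back to Halpern [10]. Anchoring gives accelerated residual rates for monotone problems [5, 7, 22], and its continuous-time limit is analyzed in [20]. Hsieh et al. [11] handle multiplicative noise in unconstrained games by making the update step smaller than the prediction step. We use the same separation of step sizes.

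**Asynchronous games.** Existing convergence results generally use more structure than monotonicity, such as strict monotonicity [14] or a potential [13]. Zhou et al. [23] let each player lose feedback with its own probability. They prove almost sure convergence of a reweighted gradient method under a variational stability condition that fails in matching pennies.

**Randomized block methods.** Inverse-probability norms appear in the analysis of random block fixed-point iterations [6], and AREA [12] applies such weights to a chain of stale copies. For monotone Lipschitz problems, Kotsalis et al. [15] bound the gap of an averaged iterate. Closest to our work are Tran-Dinh and Luo [21]. They obtain a best-iterate residual of $\mathcal O(1/\sqrt T)$, and accelerate it to $\mathcal O(1/T)$ under cocoercivity, which excludes bilinear games. Variance-reduced Halpern iteration [3] is nearly optimal in $T$ without cocoercivity, but uses nested loops and evaluations of the full operator. The methods of [3, 15, 21] are run by a coordinator that knows the sampling law.

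## 3 CLARA: An Asynchronous Method for Learning in Monotone Games

We make the following standard assumption.

**Assumption 1 (Smooth monotone game).** Each $X_i$ is a nonempty compact convex subset of a Euclidean space. For all $x,x'\in X$,
$$\langle F(x)-F(x'),x-x'\rangle\ge0,\qquad \|F(x)-F(x')\|\le L\|x-x'\|.$$

CLARA has three parameters: a step size $\eta>0$, a relaxation $\gamma\in(0,1/8]$, and a decay exponent $\delta\in[0,1/2)$ with $\delta\le8\gamma$. They define the schedules
$$\theta(k)\triangleq\eta\,(k+8)^{-\delta},\qquad \beta(k)\triangleq\frac4{k+8}.$$

> **Algorithm 1: CLARA (player $i$)**
>
> **Initialization:** choose $x_i^0\in X_i$; set $x_i=z_i=x_i^0$, $y_i=0$ and $k=0$; play $x_i$.
>
> **At each of its own turns:**
> 1. Observe $g=F_i(x)$ at the current joint action.
> 2. Update $z_i\gets z_i-\gamma\big[z_i-x_i+\theta(k)(g-y_i)\big]+\beta(k)(x_i^0-z_i)$.
> 3. Update $y_i\gets g$ and $k\gets k+1$.
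> 4. Play $x_i\gets\Pi_i\big(z_i-\theta(k)y_i\big)$ until the next turn.

Player $i$ keeps a base point $z_i$, a memory $y_i$ of its last gradient, and a count of its own turns. Step 2 pulls the base point toward the current action and toward the anchor $x_i^0$. The current action was computed from the stale gradient $y_i$, and the difference $g-y_i$ corrects for everything that has happened since.

**Remark 2 (Lazy CLARA).** In the lazy variant, player $i$ draws once a private number $u_i\in[0,1]$ with density $2\sin^2(\pi u)$. It then accepts each turn independently with probability $2^{-u_i}$. A rejected turn changes nothing, including the counter. No randomness is shared.

## 4 Theoretical Results

We use the Poisson model of asynchrony, which is also the running example of [12].

**Assumption 3 (Private clocks).** The turns of the players are the points of independent Poisson processes with rates $\lambda_1,\dots,\lambda_n>0$.

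Let $x(t)$ be the joint action at time $t$, and let $D_i=\operatorname{diam}X_i$. We define
$$\lambda_{\min}\triangleq\min_i\lambda_i,\quad \kappa\triangleq\frac{\|\lambda\|}{\lambda_{\min}},\quad D\triangleq\operatorname{diam}X,\quad G\triangleq\max_X\|F\|,\quad R\triangleq D+2\sqrt n\,\eta G.$$
Note that $\kappa\ge\sqrt n$, with equality when the rates are equal.

### 4.1 Results for the deterministic rule

Our first theorem is the basis for the two that follow it. Its proof is in Appendix B.

**Theorem 4.** *Under Assumptions 1 and 3, let $k_*$ be the least integer $k\ge0$ with $36\,\eta\,\theta(k)\kappa^2L^2\le1$, and suppose that it exists. If $\tau\triangleq\lambda_{\min}T\ge16$, then*
$$\frac1T\int_T^{2T}\mathbb E[\operatorname{res}(x(t))^2]\,dt\le C_\gamma\,\frac{\kappa^\delta R^2}{\eta^2\,\tau^{2-2\delta}}\left(1+\eta^2\kappa^2L^2\Big(1+\frac{k_*^3}{\tau}\Big)\right),\tag{2}$$
*where $C_\gamma$ depends only on $\gamma$. Moreover, almost surely $\operatorname{res}(x(t))=o(t^{-q})$ for every $q<1/2-\delta$, and the distance from $x(t)$ to the set of equilibria tends to zero.*

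**Choice of step sizes.** If $\delta=0$ and $6\eta\kappa L\le1$, then $k_*=0$ and the right-hand side of (2) is $\mathcal O(R^2/(\eta\tau)^2)$. This choice requires an upper bound on $\kappa L$, but none of the individual rates. If $\delta>0$, then $k_*\le(6\eta\kappa L)^{2/\delta}$ for every $\eta$, so no prior knowledge is needed.

The next theorem removes the time average. Its proof is in Appendix C.

**Theorem 5.** *Under Assumptions 1 and 3, let $\varepsilon\in(0,1)$, $\delta=0$, $6\eta\kappa L\le1$ and $\gamma\le\varepsilon^2/(72\kappa)$. Then*
$$\mathbb E[\operatorname{res}(x(T))^2]=\mathcal O(T^{-2+\varepsilon}),$$
*where the hidden constant depends on the instance and the parameters.*

### 4.2 Results for the lazy rule

We now state our main result. Its proof is in Appendix D. Expectations are over the clocks and the private random choices.

**Theorem 6.** *Under Assumptions 1 and 3, suppose that all players use lazy CLARA with $\gamma=1/8$.*

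*(i) If $\delta=0$ and $12\eta\kappa L\le1$, then for all $T\ge32/\lambda_{\min}$,*
$$\mathbb E[\operatorname{res}(x(T))^2]\le C\,\frac{\sqrt n\,R^2}{(\eta\lambda_{\min}T)^2},$$
*where $C$ is an absolute constant. In particular, $\eta=1/(12\kappa L)$ gives*
$$\mathbb E[\operatorname{res}(x(T))]=\mathcal O\left(\frac{n^{1/4}\kappa\,(LD+G)}{\lambda_{\min}T}\right).$$

*(ii) If $\delta\in(0,1/2)$, then for every $\eta>0$ we have $\mathbb E[\operatorname{res}(x(T))^2]=\mathcal O(T^{-2+2\delta})$, where the hidden constant depends on the instance and the parameters.*

**Why laziness helps.** CLARA never reads the time, so multiplying all rates by a common factor is the same as observing the system at a different time. Independent random slowdowns contain a random common factor of relative size about $1/\sqrt n$. The state at a fixed time therefore inherits the window bound (2), at a cost of $\sqrt n$.

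**Dependency on $T$ and $\lambda_{\min}$.** Call a possibly randomized rule *span-based* if, when it starts at the origin of a centered ball, its action always lies in the span of the gradients that it has observed. Both variants of CLARA are span-based. The next bound adapts the standard bidiagonal construction (see, e.g., [16]) to private clocks. Its proof is in Appendix E.

**Theorem 7.** *For $n=2$, any rates, any $L,D>0$ and any $T\ge1/\lambda_{\min}$, there is a bilinear zero-sum game satisfying Assumption 1, with $G\le LD$, in which all span-based rules have*
$$\mathbb E[\operatorname{res}(x(T))]\ge \frac{LD}{96\,\lambda_{\min}T}.$$

Thus Theorem 6(i) is tight up to an absolute constant for two players whose rates are within a constant factor of each other. We do not claim that its dependence on $n$ and $\kappa$ is optimal.

**Comparison with existing methods.** Theorem 6 matches the synchronous rate of [5] in $T$. Relative to the monotone case of [21], it improves $T^{-1/2}$ to $T^{-1}$, replaces the best iterate by the last one, allows constraints, and needs no coordinator. Unlike [5], our $1/T$ bound is in expectation at each fixed time. The almost sure rate that we prove is the weaker one in Theorem 4.

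## 5 Conclusion

We showed that uncoupled learners in smooth monotone games do not need a common clock to attain the optimal last-iterate rate. A stored gradient makes each update exact, inverse-rate weights remove the clock rates from the drift, and a reference curve supplies the acceleration. Our results assume exact, undelayed gradients and concern self-play only. We do not know whether the exact rate $\mathcal O(1/T)$ is attainable without private randomization, or without an upper bound on $\kappa L$.

## References

[1] A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. Preprint, 2025.

[2] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

[3] X. Cai, A. Alacaoglu, and J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. *ICLR*, 2024.

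[4] Y. Cai, A. Oikonomou, and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.

[5] Y. Cai and W. Zheng. Doubly optimal no-regret learning in monotone games. *ICML*, 2023.

[6] P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 2015.

[7] J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

[8] N. Golowich, S. Pattathil, and C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. *NeurIPS*, 2020.

[9] E. Gorbunov, A. Taylor, and G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. *NeurIPS*, 2022.

[10] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the AMS*, 1967.

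[11] Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, and P. Mertikopoulos. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. *NeurIPS*, 2022.

[12] C. Iakovidou and K. Kim. Asynchronous federated stochastic optimization for heterogeneous objectives under arbitrary delays. arXiv:2405.10123, 2024.

[13] Y. Kolumbus, M. Levy, and N. Nisan. Asynchronous proportional response dynamics: Convergence in markets with adversarial scheduling. *NeurIPS*, 2023.

[14] J. Koshal, A. Nedić, and U. V. Shanbhag. Distributed algorithms for aggregative games on graphs. *Operations Research*, 2016.

[15] G. Kotsalis, G. Lan, and T. Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. *SIAM Journal on Optimization*, 2022.

[16] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 2021.

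[17] L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*, 1980.

[18] R. T. Rockafellar. On the maximality of sums of nonlinear monotone operators. *Transactions of the AMS*, 1970.

[19] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

[20] J. J. Suh, J. Park, and E. K. Ryu. Continuous-time analysis of anchor acceleration. *NeurIPS*, 2023.

[21] Q. Tran-Dinh and Y. Luo. Randomized block-coordinate optimistic gradient algorithms for root-finding problems. arXiv:2301.03113, 2023.

[22] T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

[23] Z. Zhou, P. Mertikopoulos, S. Athey, N. Bambos, P. W. Glynn, and Y. Ye. Learning in games with lossy feedback. *NeurIPS*, 2018.

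## Appendix A. Derivation of iterates

Algorithm 1 does not read the time, so in Appendices A–C we rescale time to have $\lambda_{\min}=1$. Then $1\le\lambda_i\le\kappa=\|\lambda\|$.

Let $K_i=K_i(t)$ count the turns of player $i$ up to time $t$. We write
$$\theta_i\triangleq\theta(K_i),\quad \theta_i^+\triangleq\theta(K_i+1),\quad \beta_i\triangleq\beta(K_i),\quad \langle a,b\rangle_\Theta\triangleq\sum_i\theta_i\langle a_i,b_i\rangle,$$
with associated norm $\|\cdot\|_\Theta$. We have $\theta_i\le\eta$ and $\beta_i\le1/2$. By Bernoulli's inequality,
$$1\le\frac{\theta_i}{\theta_i^+}\le1+\frac{\delta}{K_i+8}\le1+\min\Big\{\gamma,\frac{\beta_i}{8}\Big\}.\tag{3}$$

At all times $x_i=\Pi_i(z_i-\theta_iy_i)$, so $\nu_i\triangleq(z_i-x_i)/\theta_i-y_i$ lies in $N_{X_i}(x_i)$. Define
$$A\triangleq F+N_X,\qquad v\triangleq F(x)+\nu,\qquad \xi\triangleq F(x)-y.$$
Then
$$v\in A(x),\qquad \operatorname{res}(x)\le\|v\|,\qquad z_i=x_i+\theta_i(v_i-\xi_i).\tag{4}$$
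In particular, the bracket in step 2 of Algorithm 1 equals $\theta_iv_i$. If player $i$ takes a turn, $z_i$ therefore changes by
$$d_i\triangleq-\gamma\theta_iv_i-\beta_i(z_i-x_i^0).\tag{5}$$
Let $m_i$ be the corresponding change in $x_i$. Both $d_i$ and $m_i$ are functions of the current state. Finally, set $R_i\triangleq D_i+2\eta G$, so that $\sum_iR_i^2\le R^2$.

**Lemma 8.** *At all times, $\|z_i-a\|\le R_i$ for every $a\in X_i$, $\eta\|\xi_i\|\le R_i$, $\theta_i\|v_i\|\le2R_i$, and*
$$\|m_i\|\le\min\{R_i,\ \gamma\theta_i\|v_i\|+\theta_i\|\xi_i\|+\beta_iR_i\}.$$

*Proof.* Since $\|y_i\|\le G$, we have $\|\xi_i\|\le2G$. The updated base point is the convex combination
$$(1-\gamma-\beta_i)z_i+\gamma(x_i-\theta_i\xi_i)+\beta_ix_i^0.$$
By induction, $z_i$ stays within distance $2\eta G$ of $X_i$. Together with (4), this gives the first three claims.

Clearly $\|m_i\|\le D_i\le R_i$. The new action is $\Pi_i(z_i+d_i-\theta_i^+F_i(x))$, and the old one can be written as $\Pi_i(x_i+\theta_i^+\nu_i)$. By (4) and (5), the two arguments differ by
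$$(\theta_i-\theta_i^+-\gamma\theta_i)v_i-\theta_i\xi_i-\beta_i(z_i-x_i^0).$$
By (3), $0\le\theta_i-\theta_i^+\le\gamma\theta_i$. The last claim follows because projections are nonexpansive. ∎

For a function $f$ of the time and the state, let $f^{+j}$ be its value after a turn of player $j$, and set
$$\mathcal Lf\triangleq\partial_tf+\sum_j\lambda_j(f^{+j}-f).$$
On bounded time intervals, every function used below and its time derivative are bounded by polynomials in the counts $K_i$. Hence Dynkin's formula $\mathbb Ef(T)-\mathbb Ef(s)=\int_s^T\mathbb E[\mathcal Lf]\,dt$ applies.

## Appendix B. Proof of Theorem 4

In this appendix, $\lesssim$ hides constants that depend only on $\gamma$.

### B.1 Preliminaries

We compare the random schedules with deterministic ones. Define
$$\mu_i\triangleq\lambda_it,\qquad h_i\triangleq\frac{K_i+8}{\mu_i},\qquad \bar\theta_i\triangleq\eta\mu_i^{-\delta},\qquad \bar\beta_i\triangleq\frac4{\mu_i}.$$
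Then $\theta_i=\bar\theta_ih_i^{-\delta}$ and $\beta_i=\bar\beta_i/h_i$.

**Lemma 9.** *For $t\ge1$, $j\in\{0,2,4\}$ and $|q|\le2$, we have $\mathbb E[|h_i-1|^jh_i^q]\lesssim\mu_i^{-j/2}$.*

*Proof.* The count $K_i$ is Poisson with mean $\mu_i\ge1$. Its central moment of order $2j$ is a polynomial of degree $j$ in $\mu_i$. Hence $\mathbb E(h_i-1)^{2j}\lesssim\mu_i^{-j}$, and in particular $\mathbb Eh_i^4\lesssim1$. Also,
$$\mathbb Eh_i^{-4}\le\mu_i^4\,\mathbb E\frac{K_i!}{(K_i+4)!}\le1.$$
Since $h_i^{2q}\le h_i^4+h_i^{-4}$, the Cauchy–Schwarz inequality gives the claim. ∎

Next, we construct the reference curve. Problem (1) has a solution $x^\star$ because $X$ is compact and convex and $F$ is continuous. The operator $A$ is maximal monotone [18]. Consequently, for every $\sigma>0$, each vector $w$ has a unique decomposition
$$w=\bar x+\sigma\bar v\quad\text{with}\quad \bar v\in A(\bar x),$$
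and the Yosida map $Y:w\mapsto\bar v$ is monotone and Lipschitz [2, Chapter 23]. Note that $Y(x^\star)=0$.

Define
$$\langle a,b\rangle_W\triangleq\sum_i\lambda_i^{\delta-1}\langle a_i,b_i\rangle,\qquad B(w)\triangleq\big(\lambda_i^{1-\delta}Y_i(w)\big)_{i\in[n]}.$$
The map $B$ is monotone for this inner product, and $\|\cdot\|_W\le\|\cdot\|$. Given $s>0$ and $w(s)$, the *reference curve* is the unique $C^1$ solution on $[s,\infty)$ of
$$w'=-\gamma\eta\,t^{-\delta}B(w)-\frac4t(w-x^0).\tag{6}$$
We write $w(t)=\bar x(t)+\sigma\bar v(t)$ for its decomposition. Block by block, (6) reads
$$w_i'/\lambda_i=-\gamma\bar\theta_i\bar v_i-\bar\beta_i(w_i-x_i^0).$$
The next lemma is a weighted version of the standard estimate for anchored flows (cf. [20]).

**Lemma 10.** *Let $\rho\triangleq\|w(s)-x^\star\|_W+2\|x^0-x^\star\|_W$. For all $t\ge s$, we have $\|w(t)-x^0\|_W\le\rho$ and*
$$\|\bar v(t)\|\le\|B(w(t))\|_W\le\|B(w(s))\|_W+\frac{10\rho}{\gamma\eta}\,t^{\delta-1}.$$

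*Proof.* Monotonicity of $B$ and $B(x^\star)=0$ give
$$\tfrac12\tfrac{d}{dt}\|w-x^\star\|_W^2\le-\tfrac4t\|w-x^\star\|_W\big(\|w-x^\star\|_W-\|x^0-x^\star\|_W\big).$$
Hence $\|w(t)-x^\star\|_W\le\max\{\|w(s)-x^\star\|_W,\|x^0-x^\star\|_W\}$, which proves the first claim.

Let $p\triangleq\gamma\eta B(w)+4t^{\delta-1}(w-x^0)=-t^\delta w'$. This function is locally Lipschitz. By monotonicity, $\langle(B\circ w)',w'\rangle_W\ge0$ for almost every $t$. Differentiating $p$ therefore gives, almost everywhere,
$$\langle p,p'\rangle_W\le-\tfrac4t\|p\|_W^2+4\rho\,t^{\delta-2}\|p\|_W.$$
Thus $(t^4\|p\|_W)'\le4\rho t^{2+\delta}$ almost everywhere, and
$$\|p(t)\|_W\le(s/t)^4\|p(s)\|_W+\tfrac43\rho t^{\delta-1}\le\gamma\eta\|B(w(s))\|_W+\tfrac{16}3\rho t^{\delta-1}.$$
The upper bound follows from $\gamma\eta\|B(w)\|_W\le\|p\|_W+4\rho t^{\delta-1}$. Finally, $\|B(w)\|_W^2=\sum_i\lambda_i^{1-\delta}\|\bar v_i\|^2\ge\|\bar v\|^2$. ∎

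### B.2 Drift of the tracking and memory errors

Let $e\triangleq z-w$. As in [12], we weight each player's variables by the inverse of its rate:
$$U\triangleq\sum_i\frac{\|e_i\|^2}{\lambda_i\theta_i},\qquad M\triangleq\sum_i\frac{\|\xi_i\|^2}{\lambda_i},\qquad V\triangleq U+8\gamma\eta M.$$
We first bound the drift of the tracking error.

**Lemma 11.** *For every reference curve,*
$$\mathcal LU+\tfrac2tU\le-2\gamma\langle e,v-\bar v\rangle+3\gamma^2\|v\|_\Theta^2+E_1,$$
*where*
$$E_1\triangleq\sum_i\frac1{\theta_i}\Big(3\beta_i^2R_i^2+\frac{2\|\zeta_i\|^2}{\bar\beta_i}\Big),\qquad \zeta_i\triangleq\gamma(\bar\theta_i-\theta_i)\bar v_i+(\bar\beta_i-\beta_i)\Big(\frac{z_i+w_i}2-x_i^0\Big).$$

*Proof.* The $i$th term of $U$ jumps only at the turns of player $i$, so the rate $\lambda_i$ cancels its weight:
$$\mathcal LU=\sum_i\frac1{\theta_i}\Big[\frac{\theta_i}{\theta_i^+}\|e_i+d_i\|^2-\|e_i\|^2-\frac2{\lambda_i}\langle e_i,w_i'\rangle\Big].$$
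By (3) and $\beta_i\le1/2$, the bracket is at most
$$2\langle e_i,d_i-w_i'/\lambda_i\rangle+\tfrac{\beta_i}4\|e_i\|^2+\tfrac98\|d_i\|^2.$$
Equations (5) and (6) give
$$d_i-w_i'/\lambda_i=-\gamma\theta_i(v_i-\bar v_i)-\tfrac12(\beta_i+\bar\beta_i)e_i+\zeta_i.$$
By Young's inequality and Lemma 8,
$$2\langle e_i,\zeta_i\rangle\le\tfrac{\bar\beta_i}2\|e_i\|^2+\frac{2\|\zeta_i\|^2}{\bar\beta_i},\qquad \tfrac98\|d_i\|^2\le3\gamma^2\theta_i^2\|v_i\|^2+3\beta_i^2R_i^2.$$
The total coefficient of $\|e_i\|^2$ in the bracket is at most $-\bar\beta_i/2=-2/(\lambda_it)$. Dividing by $\theta_i$ and summing over $i$ proves the lemma. ∎

Next, we bound the drift of the memory error.

**Lemma 12.** *We have*
$$\eta\,\mathcal LM\le-\tfrac\eta4\|\xi\|^2+\tfrac{\gamma^2}4\|v\|_\Theta^2+E_2,\qquad E_2\triangleq\eta\kappa^2L^2\sum_jR_j^2\big(9\beta_j^2+3\cdot\mathbf 1\{K_j<k_*\}\big).$$

*Proof.* A turn of player $j$ changes $F(x)$ by a vector $\Delta^j$ with $\|\Delta^j\|\le L\|m_j\|$. It replaces $\xi_j$ by $\Delta_j^j$, and $\xi_i$ by $\xi_i+\Delta_i^j$ for $i\ne j$. Using $\lambda_i\ge1$ and then the Cauchy–Schwarz inequality,
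$$\begin{aligned}\mathcal LM&\le-\|\xi\|^2+\sum_j\lambda_j\big(2\|\xi\|\|\Delta^j\|+\|\Delta^j\|^2\big)\\&\le-\|\xi\|^2+2\kappa L\|\xi\|\|m\|+\kappa L^2\|m\|^2\\&\le-\tfrac12\|\xi\|^2+3\kappa^2L^2\|m\|^2.\end{aligned}$$
If $K_j\ge k_*$, then $9\eta\theta_j\kappa^2L^2\le1/4$, and Lemma 8 gives
$$3\eta\kappa^2L^2\|m_j\|^2\le\tfrac{\gamma^2}4\theta_j\|v_j\|^2+\tfrac\eta4\|\xi_j\|^2+9\eta\kappa^2L^2\beta_j^2R_j^2.$$
If $K_j<k_*$, we use $\|m_j\|\le R_j$ instead. Summing over $j$ proves the lemma. ∎

### B.3 Convergence of the residual

*Proof of Theorem 4.* Start the reference curve at $s=16$ from $w(16)=x^\star$. This curve is deterministic. By Lemma 10, for every $\sigma>0$,
$$\|w(t)-x^0\|_W\le2D,\qquad \|\bar v(t)\|\lesssim Dt^{\delta-1}/\eta.\tag{7}$$

*Step 1: monotonicity.* By (4), $e_i=(x_i-\bar x_i)+\theta_i(v_i-\xi_i)-\sigma\bar v_i$. Since $v\in A(x)$ and $\bar v\in A(\bar x)$, we have $\langle x-\bar x,v-\bar v\rangle\ge0$. Therefore
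$$\begin{aligned}-2\langle e,v-\bar v\rangle&\le-2\langle v-\xi,v-\bar v\rangle_\Theta+2\sigma\langle\bar v,v-\bar v\rangle\\&\le-\|v\|_\Theta^2+\|\bar v\|_\Theta^2+\|\xi\|_\Theta^2+\tfrac\sigma2\|v\|^2.\end{aligned}\tag{8}$$
The second line uses $2\langle v,v-\bar v\rangle_\Theta=\|v\|_\Theta^2-\|\bar v\|_\Theta^2+\|v-\bar v\|_\Theta^2$ and Young's inequality.

We add Lemma 11 to $8\gamma$ times Lemma 12 and apply (8). For $t\ge16$, both $\gamma\|\xi\|_\Theta^2$ and $\frac2t\cdot8\gamma\eta M$ are at most $\gamma\eta\|\xi\|^2$, so they are absorbed by the term $-2\gamma\eta\|\xi\|^2$. Since $3\gamma+2\gamma^2\le1/2$, we obtain
$$t^{-2}\mathcal L(t^2V)\le-\tfrac\gamma2\|v\|_\Theta^2+\gamma\|\bar v\|_\Theta^2+E_1+8\gamma E_2+\tfrac{\gamma\sigma}2\|v\|^2.\tag{9}$$

*Step 2: the error terms.* We express the schedules through $h_i$ and use $|h_i^\delta-1|\le|h_i-1|$. Lemma 9 gives
$$\mathbb E\frac{\beta_i^2}{\theta_i}+\mathbb E\frac{(\bar\beta_i-\beta_i)^2}{\bar\beta_i\theta_i}\lesssim\frac{\mu_i^{\delta-2}}\eta,\qquad \mathbb E\theta_i+\mathbb E\frac{(\bar\theta_i-\theta_i)^2}{\bar\beta_i\theta_i}\lesssim\bar\theta_i\le\eta t^{-\delta}.\tag{10}$$
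Moreover, $\sum_i\mu_i^{\delta-2}\|w_i-x_i^0\|^2\le t^{\delta-2}\|w-x^0\|_W^2$. Combining these facts with (7) and Lemma 8 yields
$$\mathbb E\big[\|\bar v\|_\Theta^2+E_1\big]\lesssim R^2t^{\delta-2}/\eta.$$
For $E_2$, Lemma 9 gives $\mathbb E\beta_j^2\lesssim t^{-2}$. The time of the $k_*$th turn of player $j$ has a Gamma distribution, so
$$\int_0^\infty t^2\Pr(K_j(t)<k_*)\,dt=\frac{k_*(k_*+1)(k_*+2)}{3\lambda_j^3}\le2k_*^3.$$
Finally, Lemmas 8 and 9 give $\mathbb EV(16)\lesssim R^2/\eta$.

*Step 3: integration.* We apply Dynkin's formula to $t^2V\ge0$ and use (9). The bounds of Step 2 do not depend on $\sigma$. The integral $\int_{16}^Tt^2\,\mathbb E\|v\|^2dt$ does not depend on $\sigma$ either, and it is finite by Lemma 8. Letting $\sigma\to0$ therefore gives, for all $T\ge16$,
$$\int_{16}^Tt^2\,\mathbb E\|v\|_\Theta^2\,dt\lesssim\frac{R^2}\eta\Big(T^{1+\delta}+\eta^2\kappa^2L^2(T+k_*^3)\Big).\tag{11}$$

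It remains to remove the weights $\theta_i$. If $h_i\le2$, then $\theta_i\ge\bar\theta_i/2\ge\eta(\kappa t)^{-\delta}/2$. If $h_i>2$, then $(h_i-1)^4\ge1$. By Lemma 8, in both cases
$$\|v_i\|^2\le\frac{2(\kappa t)^\delta}\eta\,\theta_i\|v_i\|^2+(h_i-1)^4\,\frac{4R_i^2}{\theta_i^2}.$$
By Lemma 9, the last term has expectation $\lesssim R_i^2t^{2\delta-2}/\eta^2$. We sum over $i$, integrate over $[T,2T]$, and apply (11) with $2T$ in place of $T$. Since $\operatorname{res}(x)\le\|v\|$, this proves (2).

*Step 4: almost sure convergence.* Let $0\le q<1/2-\delta$. Summing (2) over dyadic windows shows that
$$I\triangleq\int_{16}^\infty t^{2q}\,\mathbb E[\operatorname{res}(x(t))^2]\,dt<\infty.$$
Let $s_1<s_2<\cdots$ be the turns of all players after time $16$. By the compensation formula for Poisson processes,
$$\mathbb E\sum_ls_l^{2q}\operatorname{res}(x(s_l-))^2=I\sum_i\lambda_i<\infty.$$
The summands therefore tend to zero almost surely. Since $x(t)=x(s_l-)$ on $[s_{l-1},s_l)$, we get $\operatorname{res}(x(t))=o(t^{-q})$. The graph of $A$ is closed, so every limit point of $x(t)$ solves (1). Compactness of $X$ completes the proof. ∎

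## Appendix C. Proof of Theorem 5

We restart the reference curve from the actual state and compare suffix integrals. This follows the pattern of Shamir and Zhang [19]; a similar small loss in the exponent appears in [1]. In this appendix, constants may depend on the instance and the parameters, but not on $s$, $t$ or $T$.

*Proof.* Here $\delta=0$, $\theta_i=\bar\theta_i=\eta$ and $k_*=0$. Define
$$\|a\|_\Lambda^2\triangleq\sum_i\lambda_i\|a_i\|^2,\qquad \psi(t)\triangleq\mathbb E\big[\|v(t)\|_\Lambda^2+\|\xi(t)\|^2\big].$$
Note that $\|a\|^2\le\|a\|_\Lambda^2\le\kappa\|a\|^2$ and $\|B(w)\|_W=\|\bar v\|_\Lambda$. Let $T\ge32$.

*Step 1: the long window.* By (11), $\int_{16}^Tt^2\,\mathbb E\|v\|^2dt=\mathcal O(T)$. For $t\ge16$, Lemma 12 gives
$$t^{-2}\mathcal L(t^2M)\le-\tfrac18\|\xi\|^2+\tfrac{\gamma^2}4\|v\|^2+E_2/\eta.$$
Hence $\int_{16}^Tt^2\,\mathbb E\|\xi\|^2dt=\mathcal O(T)$ as well, and
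$$\int_{T/2}^T\psi(t)\,dt=\mathcal O(1/T).\tag{12}$$

*Step 2: restarting.* Fix $s\in[T/2,T]$. Take $\sigma=\eta$ and start the reference curve from
$$w(s)=x(s)+\eta v(s)=z(s)+\eta\xi(s).$$
Given the history up to time $s$, this curve is deterministic, so Dynkin's formula still applies. Uniqueness of the decomposition gives $\bar v(s)=v(s)$. By Lemma 8, $\rho\le4R$. Lemma 10 then yields, for $t\in[s,T]$,
$$\|\bar v(t)\|_\Lambda\le\|v(s)\|_\Lambda+\mathcal O(1/T).\tag{13}$$

Now $e=(x-\bar x)+\eta(v-\bar v-\xi)$, so monotonicity and Young's inequality give
$$-2\langle e,v-\bar v\rangle\le-\eta\|v-\bar v\|^2+\eta\|\xi\|^2.$$
Lemmas 11 and 12 imply
$$\mathcal LV\le-\gamma\eta\big(\|v-\bar v\|^2+\|\xi\|^2-4\gamma\|v\|^2\big)+E_1+8\gamma E_2.$$
The first term of $\zeta_i$ vanishes, and $z$ and $w$ are bounded by deterministic constants. Hence (10) gives $\mathbb E[E_1+E_2]=\mathcal O(T^{-2})$. Since $e(s)=-\eta\xi(s)$, we also have $V(s)\le2\eta\|\xi(s)\|^2$. By Dynkin's formula,
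$$\int_s^T\mathbb E\big[\|v-\bar v\|^2+\|\xi\|^2\big]dt\le4\gamma\int_s^T\psi\,dt+\frac2\gamma\psi(s)+\mathcal O\Big(\frac{T-s}{T^2}\Big).\tag{14}$$

*Step 3: a differential inequality.* Let $\alpha\triangleq\varepsilon/3$, so that $8\kappa\gamma/\alpha\le\alpha$. Young's inequality gives
$$\|v\|_\Lambda^2+\|\xi\|^2\le(1+\alpha)\|\bar v\|_\Lambda^2+\frac{2\kappa}\alpha\big(\|v-\bar v\|^2+\|\xi\|^2\big).$$
By (13), $\mathbb E\|\bar v(t)\|_\Lambda^2\le(1+\alpha)\psi(s)+\mathcal O(T^{-2})$. We integrate over $[s,T]$, apply (14), and move $\alpha\int_s^T\psi\,dt$ to the left-hand side. With $Q\triangleq(1+\alpha)^2/(1-\alpha)>1$ and some constant $c>0$, this gives
$$\int_s^T\psi\,dt\le Q\,(T-s+c)\big(\psi(s)+c/T^2\big).$$

Set $\tilde\psi\triangleq\psi+\frac{Qc}{(Q-1)T^2}$ and $\Phi(s)\triangleq\int_s^T\tilde\psi\,dt$. The preceding inequality implies
$$\Phi(s)\le Q(T-s+c)\,\tilde\psi(s),$$
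and $\Phi'=-\tilde\psi$ almost everywhere. Thus $\Phi(s)/(T-s+c)^{1/Q}$ is nonincreasing on $[T/2,T]$. By (12) and $1/Q\ge(1-\alpha)^3\ge1-\varepsilon$,
$$\Phi(T-1)\le\Phi(T/2)\Big(\frac{1+c}{T/2}\Big)^{1/Q}=\mathcal O(T^{-2+\varepsilon}).$$

Finally, let $\ell\triangleq\sum_i\lambda_i\ge1$. With probability $e^{-\ell r}$, independently of the past, no turn occurs in $(T-1,T-1+r]$. Hence
$$\Phi(T-1)\ge\mathbb E[\operatorname{res}(x(T-1))^2]\int_0^1e^{-\ell r}dr\ge\frac1{2\ell}\,\mathbb E[\operatorname{res}(x(T-1))^2].$$
Replacing $T$ by $T+1$ completes the proof. ∎

## Appendix D. Proof of Theorem 6

*Proof.* For $u\in\mathbb R^n$, let $H(u,t)$ be the value of $\mathbb E[\operatorname{res}(x(t))^2]$ when Algorithm 1 is run with clock rates $\lambda_i2^{-u_i}$. By Poisson thinning, the lazy rule satisfies
$$\mathbb E[\operatorname{res}(x(T))^2]=\int_{[0,1]^n}\varphi(u)H(u,T)\,du,\qquad \varphi(u)\triangleq\prod_i2\sin^2(\pi u_i).$$
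Multiplying all rates by $2^r$ is a time change, so
$$H(u-r1_n,T)=H(u,2^rT).\tag{15}$$

Extended by zero outside the cube, $\varphi$ is $C^1$ on $\mathbb R^n$. Let $\dot\varphi\triangleq\sum_i\partial_i\varphi$. For $u$ in the cube, $\varphi(u+1_n)=0$, and hence $\varphi(u)\le\int_0^1|\dot\varphi(u+r1_n)|\,dr$. Since $H\ge0$, a change of variables and (15) give
$$\begin{aligned}\mathbb E[\operatorname{res}(x(T))^2]&\le\int_{[0,1]^n}|\dot\varphi(u)|\int_0^1H(u,2^rT)\,dr\,du\\&\le\frac{\|\dot\varphi\|_{L^1}}{\ln2}\,\sup_{u\in[0,1]^n}\frac1T\int_T^{2T}H(u,t)\,dt.\end{aligned}$$
Under $\varphi$, the ratio $\dot\varphi/\varphi=\sum_i2\pi\cot(\pi u_i)$ is a sum of independent terms, each with mean $0$ and variance $4\pi^2$. Therefore $\|\dot\varphi\|_{L^1}\le2\pi\sqrt n$.

For every $u$ in the cube, the smallest rate is at least $\lambda_{\min}/2$, and the value of $\kappa$ at most doubles. We apply (2) uniformly in $u$.

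In case (i), $k_*=0$ for every $u$, so the supremum is $\mathcal O(R^2/(\eta\lambda_{\min}T)^2)$. For $\eta=1/(12\kappa L)$ we have $R/\eta\le\kappa(12LD+2G)$, and the bound on the first moment follows from Jensen's inequality.

In case (ii), $k_*\le(12\eta\kappa L)^{2/\delta}$ for every $u$, so the supremum is $\mathcal O(T^{-2+2\delta})$. ∎

## Appendix E. Proof of Theorem 7

*Proof.* Let player 2 be the slower player. Set $N\triangleq\lceil2\lambda_{\min}T\rceil\le3\lambda_{\min}T$, and let $X_1=X_2$ be the centered ball of radius $a\triangleq D/\sqrt8$ in $\mathbb R^N$. Define
$$(Su)_1=u_1,\qquad (Su)_j=u_j-u_{j-1}\ \ (j\ge2),\qquad b\triangleq(a/\sqrt N,0,\dots,0),$$
and let
$$\ell_1(x_1,x_2)=-\ell_2(x_1,x_2)=\tfrac L2\langle x_2,Sx_1-b\rangle.$$
Since $\|S\|\le2$, Assumption 1 holds. The point $x_1^\star=(a/\sqrt N)1_N$ lies in $X_1$ and solves $Sx_1^\star=b$. Thus $F(x_1^\star,0)=0$, and $G\le LD$.

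Suppose that both actions are supported on the first $j$ coordinates. Then the gradient of player 1 is supported on the first $j$ coordinates, and that of player 2 on the first $j+1$. By induction, under span-based rules both actions at time $T$ are supported on the first $K_2(T)$ coordinates, where $K_2(T)$ counts the turns of player 2.

By Markov's inequality, $K_2(T)<N$ with probability at least $1/2$. On this event the last coordinate of $x_1$ is zero, so the entries of $Sx_1-b$ sum to $-a/\sqrt N$. Hence $\|Sx_1-b\|\ge a/N$. The sum of the players' gains from deviating is then at least
$$\max_{x_2'\in X_2}\ell_1(x_1,x_2')-\ell_1(x_1^\star,x_2)\ge\frac{La^2}{2N}=\frac{LD^2}{16N}.$$
This sum is at most $D\operatorname{res}(x)$. Therefore $\mathbb E[\operatorname{res}(x(T))]\ge LD/(32N)\ge LD/(96\lambda_{\min}T)$. ∎
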